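# A Short Proof of the Value Difference Bound for Diffusion-Learned Causal States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. bound the value lost when the causal states of a perturbed, partially observable decision process are learned with an asynchronous diffusion model (ADM) and a bisimulation metric. Their proof compares two bisimulation metrics, imports a long score approximation theorem, and runs a truncated empirical process argument. We give a short proof that needs none of these. One scalar inequality controls the value error. One exponential series separates diffusion time from space, which reduces score approximation to ordinary approximation of Hölder functions. One exponential moment controls the training error. The proof covers the same network class, diffusion horizon, stopping step, and range of smoothness, and it yields the same rate. The printed theorem omits a factor on the aggregation radius, and a two-state example shows that it is false without it. We prove the bound with that factor restored and the implicit hypotheses stated.

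## I. Introduction

In a perturbed, partially observable Markov decision process (P²OMDP), an agent sees only noisy functions of the state. The CaDiff method of Li et al. [1] compresses these observations into causal states. Its main guarantee, [1, Theorem 4], bounds the resulting value function approximation (VFA) error by an aggregation radius, a metric learning error, and a statistical error.

*Diffusion models (DMs)* account for the statistical error. ReLU networks are fitted to the scores of the reward and transition laws. The hard step is to show that one small network approximates the score at all noise levels. In [1], this step is taken from Fu et al. [2, Theorem 3.4].

*Bisimulation* converts model errors into value errors. In [1], this is done by bounding the distance between the true and fitted bisimulation metrics.

### A. Contribution

We prove the guarantee without using any lemma of [1] or any result on score approximation or estimation. Beyond elementary probability, we use only the two standard facts in Section II-A.

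**Value Bound:** The true action-value function is Lipschitz for the *fitted* metric up to a defect $\Delta$, and the Bellman equation contracts this defect. The true metric, its diameter, and induction over value iterates are not needed.

**Score Approximation:** The nonlinear part of the score is a ratio of two geometrically convergent series whose coefficient functions are Hölder and independent of time. We never construct or integrate local polynomials.

**Score Estimation:** The loss is a bounded squared Hilbert norm, so its variance bound follows from the triangle inequality. Ghost samples and truncation of the loss are not needed.

Remark 1 compares our statement with the printed one.

### B. Related Work

*1) Causal State Representation:* Value bounds from bisimulation metrics are due to Ferns et al. [3] and, for fixed policies, Castro [4]. The closest result is [5, Theorem 4], which allows model errors and whose metric comparison is followed in [1]. Our aggregation step is the classical argument for states with similar values [6], [7].

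*2) RL with DM:* Fu et al. [2] obtained the rate for conditional DMs and applied it to transition kernels in reinforcement learning (RL), building on [8]. The Gaussian factorization (7) below is theirs. Recent analyses import their approximation theorem [9] or assume a bound of that form [10].

Three works are closest to our approximation argument. The concise proof in [11] combines score regularity estimates with standard approximation theory, for unconditional models with separate networks on different time intervals. Spatial approximation is combined with interpolation in time for reflected diffusions in [12]. Gao and Jiao [13] prove joint analyticity in space and noise scale by reweighting a Gaussian posterior, and then use local polynomials on a grid. Our series is such a reweighting in the noise scale alone. The added observation is that its coefficients inherit the Hölder norm of the data, also in the conditioning variable.

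The estimation step combines Vincent's identity [14] with a standard least-squares argument [15]. It avoids the variance estimate in [8] in which [16] found a gap. The sampling step follows [17].

## II. Preliminaries and Problem Formulation

### A. Wasserstein Distance, Hölder Ball, and Standard Facts

For a cost $d$, $W_1(d)(\mu,\nu)$ is the infimum of $\mathbb E\,d(X,X')$ over couplings of $\mu$ and $\nu$. We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $\mu h=\int h\,d\mu$. The letter $Z$ denotes an independent standard Gaussian vector.

The $b$-Hölder norm is the largest supremum norm of a derivative of order at most $\lfloor b\rfloor$, plus the largest $(b-\lfloor b\rfloor)$-Hölder seminorm of a derivative of order $\lfloor b\rfloor$. Its ball of radius $B$ is $\mathcal H^b(B)$.

The sample size $n$ is large. Constants in $O(\cdot)$ and $\lesssim$ depend only on the dimensions and on the fixed constants of the data model and network class.

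**Fact 1** (ReLU approximation [18, Theorem 5 and Lemma A.2], see also [19]).

(a) Fix $q$ and $b>0$. For large $N$, every $h\in\mathcal H^b(1)$ on $[0,1]^q$ is uniformly within $O(N^{-b/q})$ of a ReLU network of depth $O(\log N)$ and width $O(N)$, with $O(N\log N)$ nonzero parameters, all in $[-1,1]$.

(b) For $0<\vartheta<1/2$, multiplication on $[-1,1]^2$ is uniformly within $\vartheta$ of a ReLU network of depth $O(\log(1/\vartheta))$ with bounded width and parameters.

**Fact 2** (Time reversal [20] and Girsanov's theorem [21, Sections 3.5 and 5.3]). Let $p_k$ be the marginal densities of $dx^k=-\frac12x^k\,dk+dw^k$, started from a bounded density with Gaussian tails. For $0<k_0<K$, the process $(x^{K-\tau})_{\tau\le K-k_0}$ has unit diffusion and drift $x/2+\nabla\log p_{K-\tau}(x)$.

If two processes have unit diffusion and drifts $\beta,\beta'$ of at most linear growth, the KL divergence of their path laws equals that of their initial laws plus $\frac12\mathbb E\int|\beta-\beta'|^2d\tau$. The expectation is under the first process.

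### B. RL for Perturbed POMDP

Let $\mathcal S_c\subseteq\mathbb R^{w_s}$ be the causal state space and $\mathcal A\subseteq\mathbb R^{w_a}$ the action space. For $y=(s,a)$, the reward has law $P^r_y$ on $[0,1]$ with mean $r_y$, and the next state has law $P^s_y$. With discount $\gamma<1$, the optimal values satisfy

$$Q(y)=r_y+\gamma P^s_yV,\qquad V(s)=\sup_aQ(s,a)\in\Big[0,\frac1{1-\gamma}\Big].$$

Hats denote fitted kernels and their means. As in [1], value functions, metrics, and estimators are taken to be measurable.

### C. Causal State Representation and Bisimulation

Fix $C_r>0$ and $C_s\ge\gamma$ with $C_r+C_s<1$. The fitted bisimulation metric is the bounded fixed point of the $C_s$-contraction

$$\hat d(s,s')=\sup_a\Big\{C_rW_1(|\cdot|)(\hat P^r_{s,a},\hat P^r_{s',a})+C_sW_1(\hat d)(\hat P^s_{s,a},\hat P^s_{s',a})\Big\}.\tag{1}$$

The encoder $\zeta$ supplies a learned distance $\hat d_\zeta$ with error $\mathcal E_\zeta=\|\hat d_\zeta-\hat d\|_\infty$. It partitions $\mathcal S_c$ into cells of $\hat d_\zeta$-diameter at most $2\hat\epsilon$.

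Following [1, Appendix G], the representation $\hat F(o)$ of an observation of $s$ is the cell $[s]$, and each cell $c$ carries a probability measure $\xi_c$. The value of $\hat F(o)$ is $\tilde V([s])$, where

$$\tilde Q(c,a)=\int\big(r_{s',a}+\gamma P^s_{s',a}\tilde V([\cdot])\big)\,\xi_c(ds'),\qquad\tilde V(c)=\sup_a\tilde Q(c,a).\tag{2}$$

Any fixed stationary policy $\pi$ is covered as well. Averaging the true and fitted kernels over $\pi(\cdot|s)$ gives a one-action problem and does not increase their largest TV distance. Then $V=V^\pi$, and (1) is the on-policy metric.

## III. Asynchronous Diffusion Model of CaDiff

One ADM is trained for rewards ($w=1$) and one for next states ($w=w_s$). Each models a variable $x^0\in\mathbb R^w$ with conditional density $p_0(\cdot|y)$. The reward or next state is a fixed measurable read-out of $x^0$, such as the identity or clipping to $[0,1]$. This reconciles the bounded rewards of [1] with its assumption of densities on all of $\mathbb R^w$.

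Put $\alpha_k=e^{-k}$ and $\sigma_k^2=1-\alpha_k$. Let $p_k(\cdot|y)$ be the density of $\sqrt{\alpha_k}\,x^0+\sigma_kZ$. The rate, terminal step, and stopping step of [1] are

$$\varepsilon_n=n^{-b/(2w_s+w_a+2b)},\qquad K=2\log(1/\varepsilon_n),\qquad k_0=\varepsilon_n^4/n.$$

In particular, $k_0\ge n^{-3}$ and

$$\int_{k_0}^K\sigma_k^{-2}\,dk\le K+\log(1/k_0)\lesssim\log n.\tag{3}$$

**Network class.** Let $q=w+w_s+w_a$ and $N=\lceil n^{q/(q+2b)}\rceil$, so that $N^{-b/q}\le\varepsilon_n$ and $N/n\le2\varepsilon_n^2$. As in [1], $\mathcal F$ consists of ReLU networks $\varphi(x,y,k)$ whose depth, width, number of nonzero parameters, and parameter magnitudes are at most $L,W,S,\kappa$, where

$$L\asymp\log^4n,\quad W\asymp N\log^7n,\quad S\asymp N\log^9n,\quad\log\kappa\asymp\log^4n.$$

They also satisfy $|\varphi(x,y,k)|_\infty\le C_M\sqrt{\log n}/\sigma_k$ for $k\in[k_0,K]$, with $C_M$ a sufficiently large constant.

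**Training.** Fix the noise intensity $\delta>0$. For a sample $z=(x^0,x^\delta,y)$, set

$$\ell(z;\varphi)=\sum_{i\in\{0,\delta\}}\beta_i\int_{i+k_0}^K\mathbb E_Z\Big|\varphi\big(\sqrt{\alpha_{k-i}}\,x^i+\sigma_{k-i}Z,\,y,\,k\big)+\frac Z{\sigma_{k-i}}\Big|^2dk,\tag{4}$$

where $\beta_0=1$ and $\beta_\delta=(K-k_0)/(K-\delta)\le2$. The trained network $\hat\varphi$ is any member of $\mathcal F$ whose average loss on $n$ samples is within $\varepsilon_n^2$ of the infimum.

This includes the estimator of [1], whose loss differs from (4) by a constant factor and in two further ways.

- It adds a term for a separate unconditional network, which does not affect the conditional minimizer.
- Its second integral starts at $\delta$. The extra piece contains an infinite term independent of $\varphi$. Once that term is dropped, the piece is $O(k_0\log n+\sqrt{k_0\log n})=o(\varepsilon_n^2)$, uniformly over $\mathcal F$.

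**Sampling.** Let $\hat p^\varphi(\cdot|y)$ be the law at time $K-k_0$ of

$$dX_\tau=\big(X_\tau/2+\varphi(X_\tau,y,K-\tau)\big)d\tau+dw_\tau,\qquad X_0\sim\mathcal N(0,I).$$

The fitted kernels $\hat P^r_y$ and $\hat P^s_y$ are the read-outs of $\hat p^{\hat\varphi}(\cdot|y)$ for the two models.

## IV. Theoretical Guarantee of CaDiff

Both models are subject to the following assumptions. The first is [1, Assumption 1].

**Assumption 1.** There are $b,B,C,C_1>0$ such that $p_0(x|y)=e^{-C_1|x|^2/2}f(x,y)$, where $f\in\mathcal H^b(B)$ on $\mathbb R^q$ and $f\ge C$.

**Assumption 2.** The samples are i.i.d., $y$ is sub-Gaussian, and $x^i$ has conditional density $p_i(\cdot|y)$ for $i\in\{0,\delta\}$. The dependence between $x^0$ and $x^\delta$ is arbitrary.

Define the score errors

$$e(\varphi,y)=\int_{k_0}^K\!\!\int|\varphi(x,y,k)-\nabla\log p_k(x|y)|^2p_k(x|y)\,dx\,dk,\qquad\bar e(\varphi)=\mathbb E_y\,e(\varphi,y).$$

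The distribution coefficient $\mathcal T\ge1$ is any number such that, for both models,

$$\mathbb E\sup_{y\in\mathcal S_c\times\mathcal A}e(\hat\varphi,y)\le\mathcal T^2\,\mathbb E\,\bar e(\hat\varphi).\tag{5}$$

In [1], $\mathcal T(s_c^\star,a^\star)^2$ bounds the ratio $e(\hat\varphi,y^\star)/\bar e(\hat\varphi)$. The value bound there needs uniform model errors, so $y^\star$ is the least favorable pair, and that coefficient satisfies (5).

*Step 1: Value difference bound for state pairs.* Let

$$\eta=\sup_y\big|r_y-\hat r_y+\gamma(P^s_y-\hat P^s_y)V\big|$$

be the Bellman residual of the fitted model.

**Theorem 1.** For all $s,s',a$,

$$C_r|Q(s,a)-Q(s',a)|\le\hat d(s,s')+\frac{2C_r\eta}{1-\gamma}.$$

*Proof.* See Appendix A.

*Step 2: Value difference bound with model errors.* Put $\mathcal E_r=\sup_y\mathrm{TV}(P^r_y,\hat P^r_y)$ and $\mathcal E_s=\sup_y\mathrm{TV}(P^s_y,\hat P^s_y)$.

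**Theorem 2.** For any fitted kernels,

$$\sup_s|V(s)-\tilde V([s])|\le\frac1{C_r(1-\gamma)}\Big(2\hat\epsilon+\mathcal E_\zeta+\frac{2C_r\mathcal E_r+2C_s\mathcal E_s}{1-\gamma}\Big).$$

*Proof.* See Appendix B.

*Step 3: Distribution estimation under ADM.* Put $c_b'=\max\{19/2,(b+1)/2\}$.

**Theorem 3.** Under Assumptions 1 and 2,

$$\mathbb E\sup_y\mathrm{TV}\big(p_0(\cdot|y),\hat p^{\hat\varphi}(\cdot|y)\big)\lesssim\mathcal T\,\varepsilon_n(\log n)^{c_b'}.$$

*Proof.* See Appendix C.

*Step 4: Value difference bound under ADM.*

**Theorem 4** (Main theorem). Under Assumptions 1 and 2,

$$
\begin{aligned}
\mathbb E\sup_s|V(s)-\tilde V([s])|\le\frac1{C_r(1-\gamma)}\Big(&2\hat\epsilon+\mathbb E\,\mathcal E_\zeta\\
&+\frac{2C_r+2C_s}{1-C_s-C_r}\,\mathcal T\,O\big(n^{-\frac b{2w_s+w_a+2b}}(\log n)^{c_b'}\big)\Big).
\end{aligned}\tag{6}
$$

In particular, if the encoder attains the recurrent network rate used in [1], then $\mathbb E\,\mathcal E_\zeta$ may be replaced by $O(n^{-2p_R/(2p_R+w_s+1)}(\log n)^6)$.

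*Proof.* Read-outs do not increase TV, so Theorem 3 bounds $\mathbb E\,\mathcal E_r$ and $\mathbb E\,\mathcal E_s$. Take expectations in Theorem 2 and use $1-\gamma\ge1-C_s-C_r$. ∎

**Remark 1** (Comparison with [1, Theorem 4]). In (6), the supremum is inside the expectation, and $c_b'$ is at most the printed exponent $\max\{19/2,(b+2)/2\}$. The remaining points of comparison are these.

1. *Aggregation radius.* The printed theorem places $2\hat\epsilon$ outside the factor $1/(C_r(1-\gamma))$, although [1, Theorem 2], from which it is deduced, places it inside. The printed placement is false (Section V-A).
2. *Policy.* The proof in [1] uses the optimality equation. We cover that case and every fixed policy with its on-policy metric. An arbitrary policy cannot be paired with the metric that maximizes over actions (Section V-B).
3. *Data.* Assumption 2 records what [1] uses implicitly. Its proof treats the samples as i.i.d., invokes a theorem for bounded $y$, and assigns one score to both forward processes. The last condition holds when the noise subtracted from $x^\delta$ is the noise that produced it. Perturbed samples alone do not permit the distribution rate (Section V-C).
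4. *Inputs.* The rate of $\mathcal E_\zeta$ is an input to both proofs. In [1] it is quoted from the regression result [22]. Neither proof bounds $\mathcal T$, which may depend on $n$.

## V. Examples

These examples justify Remark 1 and are not used in the proof. Let $\Phi$ be the standard normal distribution function.

### A. The Factor on the Aggregation Radius

Take $\mathcal S_c=\{0,1\}$, one action, uniformly sampled states, and both read-outs equal to $\mathbf 1\{x>0\}$. The next-state variable is standard normal. The reward variable has density

$$\Phi'(x)\Big(1+\tfrac45\cos(\pi s)\big(2\Phi(x)-1\big)\Big).$$

Assumption 1 holds, and (5) holds with $\mathcal T=\sqrt2$. The mean rewards are $0.7$ and $0.3$.

Set $\gamma=C_s=1/2$ and $C_r=1/20$. Then $V(0)=1.2$ and $V(1)=0.8$, and (1) gives $\hat d\le C_r/(1-C_s)=0.1$ for every fitted model. The encoder $\zeta(0)=0$, $\zeta(1)=\hat d(0,1)$ has $\mathcal E_\zeta=0$. With $2\hat\epsilon=0.1$, both states form one cell, and uniform $\xi$ gives $\tilde V=1$.

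The VFA error is therefore $0.2$ for every $n$, while the printed bound tends to $0.1$.

### B. The Policy

Take two states and two actions. The actions have mean rewards $0.7$ and $0.3$ in either state, and the next state is uniform. For the exact model, $\hat d=0$, so one cell suffices and every error term vanishes. Yet the policy $a=s$ has different values at the two states.

### C. The Training Data

The following is the classical deconvolution obstruction [23]. The densities

$$p_0^\pm(x)=\Phi'(x)\big(1\pm\tfrac12\omega^{-b}\sin\omega x\big)$$

satisfy Assumption 1 uniformly in $\omega\ge1$. Their TV distance is of order $\omega^{-b}$. Testing against $\sin(\omega x)/\omega$ shows that their $W_1$ distance is at least of order $\omega^{-b-1}$.

Diffusing for time $\delta$ multiplies the amplitude by $e^{-\sigma_\delta^2\omega^2/2}$. For $\omega=2\sqrt{\log n}/\sigma_\delta$, the two laws of $n$ perturbed samples are thus within $1/n$ in TV. Hence no estimator that sees only $x^\delta$ and independent noise recovers $p_0$ at a uniform polynomial rate.

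## VI. Conclusion

The corrected CaDiff guarantee follows from a contraction inequality, a power series, and an exponential moment. The approximating network in Lemma 2 is smaller than $\mathcal F$ allows. Training over networks of that size improves $c_b'$ to $\max\{4,(b+1)/2\}$, by the same proof.

## Appendix

### A. Proof of Theorem 1

Let $\Delta$ be the least nonnegative number such that

$$C_r|Q(s,a)-Q(s',a)|\le\hat d(s,s')+\Delta\quad\text{for all }s,s',a.$$

It is finite because $Q$ is bounded. Taking suprema over $a$ gives $C_r|V(s)-V(s')|\le\hat d(s,s')+\Delta$. Integrating against couplings gives $C_r|\mu V-\nu V|\le W_1(\hat d)(\mu,\nu)+\Delta$ for all laws $\mu,\nu$.

Let $y=(s,a)$ and $y'=(s',a)$. Since $|Q(y)-\hat r_y-\gamma\hat P^s_yV|\le\eta$, and likewise at $y'$,

$$
\begin{aligned}
C_r|Q(y)-Q(y')|&\le2C_r\eta+C_rW_1(|\cdot|)(\hat P^r_y,\hat P^r_{y'})+\gamma W_1(\hat d)(\hat P^s_y,\hat P^s_{y'})+\gamma\Delta\\
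&\le\hat d(s,s')+2C_r\eta+\gamma\Delta,
\end{aligned}
$$

by (1) and $\gamma\le C_s$. Minimality gives $\Delta\le2C_r\eta+\gamma\Delta$. ∎

### B. Proof of Theorem 2

Within a cell, $\hat d\le2\hat\epsilon+\mathcal E_\zeta$. By Theorem 1, $Q(\cdot,a)$ therefore varies on a cell by at most

$$\Omega=\frac1{C_r}\Big(2\hat\epsilon+\mathcal E_\zeta+\frac{2C_r\eta}{1-\gamma}\Big).$$

Let $E=\sup_s|V(s)-\tilde V([s])|$. By (2), $\tilde Q([s],a)$ is within $\gamma E$ of $\int Q(s',a)\,\xi_{[s]}(ds')$, which is within $\Omega$ of $Q(s,a)$. Taking suprema gives $E\le\Omega+\gamma E$.

Finally, $\eta\le\mathcal E_r+\gamma\mathcal E_s/(1-\gamma)$. Since $C_r<1-\gamma$ and $\gamma\le C_s$, we have $C_r\eta\le C_r\mathcal E_r+C_s\mathcal E_s$. ∎

### C. Proof of Theorem 3

For $k\in[k_0,K]$, put

$$v=\alpha_k+C_1\sigma_k^2,\qquad u=\sqrt{\alpha_k}\,x/v,\qquad\rho=v/\sigma_k^2.$$

Here $v$ lies between $1$ and $C_1$, and $\rho=C_1+1/(e^k-1)$ lies in $[C_1,C_1+1/k_0]$. Completing the square in the convolution that defines $p_k$ gives

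$$p_k(x|y)=v^{-w/2}e^{-C_1|x|^2/(2v)}\,\mathbb Ef(u+Z/\sqrt\rho,\,y).\tag{7}$$

Differentiating the Gaussian kernel then gives

$$\nabla\log p_k(x|y)=-\frac{C_1x}v+\frac{\sqrt{\alpha_k}}{\sigma_k^2}\,g,\qquad g=\frac{\int x'f(u+x',y)\,e^{-\rho|x'|^2/2}dx'}{\int f(u+x',y)\,e^{-\rho|x'|^2/2}dx'}.\tag{8}$$

Since $C\le f\le B$, we have $|g|\le(B/C)\sqrt{w/\rho}$, and so

$$|\nabla\log p_k(x|y)|\lesssim|x|+1/\sigma_k.\tag{9}$$

We use three lemmas. For the first, take nodes $\rho_j=C_1(3/2)^j$ for $0\le j\le J$, with $J=O(\log n)$ and $\rho_J\ge C_1+1/k_0$. Let $\chi_j(\rho)$ be the piecewise linear hat functions on these nodes, which sum to one. Let $\lambda_j(\rho)$ be $\frac32(1-\rho/\rho_j)$ clipped to $[-\frac34,\frac34]$.

**Lemma 1** (Separation of time and space). There are functions $G_{jm}:\mathbb R^q\to\mathbb R^w$ and $H_{jm}:\mathbb R^q\to\mathbb R$, independent of $k$ and with $b$-Hölder norms $O(1)$ uniformly in $j,m$, such that $g=G/H$, where

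$$G=\sum_{j\le J}\sum_{m\ge0}\chi_j\lambda_j^m\rho_j^{-1/2}G_{jm}(u,y),\qquad H=\sum_{j\le J}\sum_{m\ge0}\chi_j\lambda_j^mH_{jm}(u,y).\tag{10}$$

Moreover, $H\ge c_0:=C(2/3)^{w/2}$.

*Proof.* See Appendix D.

**Lemma 2** (Score approximation). Some $\varphi_0\in\mathcal F$ satisfies $\bar e(\varphi_0)\lesssim\varepsilon_n^2(\log n)^{b+1}$. It has depth $O(\log^2n)$, width $O(N\log^2n)$, and $O(N\log^3n)$ nonzero parameters of magnitude $n^{O(1)}$.

*Proof.* See Appendix E.

**Lemma 3** (Score estimation). For every fixed $\varphi_0\in\mathcal F$,

$$\mathbb E\,\bar e(\hat\varphi)\lesssim\bar e(\varphi_0)+\varepsilon_n^2+\frac{SL\log(\kappa Wn)\log^2n}n.$$

*Proof.* See Appendix F.

Since $SL\log(\kappa Wn)\lesssim N\log^{17}n$, Lemmas 2 and 3 give

$$\mathbb E\,\bar e(\hat\varphi)\lesssim\varepsilon_n^2(\log n)^{\max\{19,\,b+1\}}.\tag{11}$$

It remains to pass from scores to laws. The following bounds are uniform in $y$.

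*Early stopping.* At $k=k_0$, we have $v=1+O(k_0)$, $|u-x|\lesssim k_0|x|$, and $\rho^{-1/2}\lesssim\sqrt{k_0}$. The Gaussian factor in (7) is thus within $O(k_0)$ of $e^{-C_1|x|^2/2}$ in $L^1$. The expectation in (7) is within $O((k_0|x|+\sqrt{k_0})^{b\wedge1})$ of $f(x,y)$. Hence

$$\mathrm{TV}(p_0,p_{k_0})\lesssim k_0^{(b\wedge1)/2}\le n^{-(b\wedge1)/2}\le\varepsilon_n,$$

where the last step uses $2w_s+w_a\ge2$.

*Initialization.* By convexity of KL,

$$\mathrm{KL}\big(p_K\,\|\,\mathcal N(0,I)\big)\le\tfrac12\big(\alpha_K\mathbb E[|x^0|^2\mid y]-w\alpha_K-w\log(1-\alpha_K)\big)\lesssim e^{-K}=\varepsilon_n^2.$$

*Score error.* The true and learned reverse drifts have linear growth, by (9) and the output bound of $\mathcal F$. Fact 2 and data processing give $\mathrm{KL}(p_{k_0}\|\hat p^\varphi)\lesssim\varepsilon_n^2+e(\varphi,y)$.

By Pinsker's inequality, $\mathrm{TV}(p_0,\hat p^\varphi)\lesssim\varepsilon_n+\sqrt{e(\varphi,y)}$ for all $\varphi\in\mathcal F$ and all $y$. Take $\varphi=\hat\varphi$ and the supremum over $y$. Jensen's inequality, (5), and (11) complete the proof. ∎

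### D. Proof of Lemma 1

Define

$$(G_{jm},H_{jm})(u,y)=\mathbb E\Big[(Z,1)\,\frac{(|Z|^2/3)^m}{m!}\,f(u+Z/\sqrt{\rho_j},\,y)\Big].$$

These are weighted averages of translates of $f$. Their Hölder norms are therefore at most $B\,\mathbb E[(1+|Z|)e^{|Z|^2/3}]<\infty$.

If $\chi_j(\rho)>0$, then $\rho/\rho_j\in[2/3,3/2]$, so the clipping in $\lambda_j$ is inactive. The substitution $x'=Z/\sqrt{\rho_j}$ turns $e^{-\rho|x'|^2/2}$ into $e^{-|Z|^2/2}e^{\lambda_j|Z|^2/3}$. Thus (8) gives

$$g\cdot\mathbb E\big[e^{\lambda_j|Z|^2/3}f(u+Z/\sqrt{\rho_j},y)\big]=\rho_j^{-1/2}\,\mathbb E\big[Ze^{\lambda_j|Z|^2/3}f(u+Z/\sqrt{\rho_j},y)\big].$$

The expectation on the left is at least $C\,\mathbb Ee^{-|Z|^2/4}=c_0$. Multiply by $\chi_j$, sum over $j$, and expand the exponential, whose series is dominated by $e^{|Z|^2/4}$. This gives $gH=G$ and $H\ge c_0$. ∎

### E. Proof of Lemma 2

Put $\varepsilon'=\varepsilon_n(\log n)^{b/2}$. The pair $(x^k,y)$ is sub-Gaussian uniformly in $k$. We can thus choose $\Lambda\asymp\sqrt{\log n}$ so that, for each $k$, it lies outside $\mathcal D=[-\Lambda,\Lambda]^q$ with probability at most $n^{-2}$. We implement (8) and (10) on $\mathcal D$.

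*Spatial factors.* For $(x,y)\in\mathcal D$, the unit neighborhood of $(u,y)$ lies in a fixed cube of side $O(\Lambda)$. Rescaling this cube to $[0,1]^q$ multiplies Hölder norms by $O(\Lambda^b)$. By Fact 1(a), each $G_{jm}$ and $H_{jm}$ is within $O(\Lambda^bN^{-b/q})=O(\varepsilon')$ of a network on the cube.

Substitute these networks in (10) and keep only $m\le4\log n$. The discarded weights sum to $O(1/n)$. We have $\sum_{j,m}|\chi_j\lambda_j^m|\le4$, and $\rho_j^{-1/2}\lesssim\sigma_k$ whenever $\chi_j>0$. So $H$ changes by $O(\varepsilon')$ and $G$ by $O(\sigma_k\varepsilon')$. Since $H\ge c_0$ and $|G|\lesssim\sigma_k$, the new denominator is at least $c_0/2$, and the score (8) changes by $O(\varepsilon'/\sigma_k)$.

*Arithmetic.* For any fixed $c>0$, each of the following is within $n^{-c}$ of a network of depth $O(\log^2n)$, bounded width, and parameters $n^{O(1)}$:

- multiplication on $[-n^c,n^c]^2$;
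- $t^m$ on $[-1,1]$, for an integer $0\le m\le n^c$;
- $e^{-k/2}$ on $[0,K]$;
- $1/t$ on $[n^{-c},n^c]$.

The first is Fact 1(b), rescaled. The others reduce to chains of $O(\log n)$ products in $[-1,1]$, by repeated squaring and the identities

$$e^{-k/2}=\Big(1-\frac k{2m}\Big)^m+O\Big(\frac{K^2}m\Big),\qquad\frac1t=\frac{2^I}{n^c}\prod_{i=0}^{I-1}\frac{1+\theta^{2^i}}2+\frac{\theta^{2^I}}t.$$

Here $\theta=1-n^{-c}t$, and $m$ and $2^I$ are of the order of large powers of $n$. Compute each product to accuracy $\vartheta$ and clip it to $[-1,1]$. Each step at most doubles the error and adds $\vartheta$. The final error is $n^{O(1)}\vartheta$, so a polynomially small $\vartheta$ suffices.

Apart from the spatial networks, the truncated formula consists of a bounded number of layers of these four operations, of sums with $O(\log^2n)$ terms, and of the maps $\chi_j,\lambda_j$, which ReLUs compute exactly. The only denominators are $\sigma_k^2\ge n^{-3}/2$, $v\asymp1$, and the approximate $H\ge c_0/2$. Each operation is therefore $n^{O(1)}$-Lipschitz near its exact input, with an exponent independent of $c$. For large $c$, the arithmetic adds an error of at most $1/n$.

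The spatial networks receive an approximation $\tilde u$ of $u$. Their outputs are still within $O(\varepsilon'+|\tilde u-u|^{b\wedge1})=O(\varepsilon')$ of $G_{jm}(u,y)$ and $H_{jm}(u,y)$, because these targets are Hölder. The resulting network thus has error $O(\varepsilon'/\sigma_k)$ on $\mathcal D$.

*Output bound.* Let $h(k)$ interpolate $1/\sigma_k$ linearly between the $O(\log n)$ nodes $2^ik_0$ that cover $[k_0,K]$. Since $\sigma_{2k}^2\le2\sigma_k^2$, we have $2^{-1/2}\le h(k)\sigma_k\le2^{1/2}$. Clip each output coordinate $t$ at the level $A=C_M\sqrt{(\log n)/2}\;h(k)$, using the exact ReLU formula $(t+A)_+-(t-A)_+-A$. Call the result $\varphi_0$.

This network obeys the output bound of $\mathcal F$. For large $C_M$, (9) shows that clipping does not increase the error on $\mathcal D$. By (9) and Cauchy–Schwarz, the complement of $\mathcal D$ contributes $O(\log n/(n\sigma_k^2))$ to the mean squared error at time $k$. Integrating with (3) gives $\bar e(\varphi_0)\lesssim\varepsilon'^2\log n$.

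*Size.* There are $O(\log^2n)$ parallel spatial networks, each of width $O(N)$ with $O(N\log n)$ nonzero parameters. The remaining parts, including identity channels, have polylogarithmic size. The total depth is $O(\log^2n)$. This gives the stated sizes, and hence $\varphi_0\in\mathcal F$. ∎

### F. Proof of Lemma 3

Write (4) as $\ell(z;\varphi)=\|\varphi-U\|_z^2$, where $U=-Z/\sigma_{k-i}$ and $\|\cdot\|_z$ is the weighted $L^2$ norm over $(i,k,Z)$. By (3) and the output bound, $0\le\ell\le M$ on $\mathcal F$, with $M\asymp\log^2n$. Factoring a difference of squares gives

$$|\ell(z;\varphi)-\ell(z;\varphi')|\le2\sqrt M\,\|\varphi-\varphi'\|_z\qquad(\varphi,\varphi'\in\mathcal F).\tag{12}$$

In both terms of (4), the network input $x^k$ has conditional density $p_k(\cdot|y)$. Differentiating the Gaussian convolution gives $\mathbb E[U\mid x^k,y]=\nabla\log p_k(x^k|y)$. By orthogonality, $\mathbb E\,\ell(z;\varphi)$ equals a constant plus

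$$\mathcal R(\varphi):=\mathbb E\|\varphi-\nabla\log p\|_z^2.$$

Since $\beta_\delta\le2$, we have $\bar e\le\mathcal R\le3\bar e$.

*Exponential moment.* Put $\Gamma_\varphi=\ell(\cdot;\varphi)-\ell(\cdot;\varphi_0)$ and $\mathcal R_0=\mathcal R(\varphi_0)$. Then $|\Gamma_\varphi|\le M$ and $\mathbb E\Gamma_\varphi=\mathcal R(\varphi)-\mathcal R_0$. By (12), $\mathbb E\Gamma_\varphi^2\le8M(\mathcal R(\varphi)+\mathcal R_0)$. As $e^{-t}\le1-t+t^2$ for $|t|\le1$,

$$\mathbb E\,e^{-\Gamma_\varphi/(16M)}\le\exp\Big(-\frac{\mathcal R(\varphi)-3\mathcal R_0}{32M}\Big).$$

Define

$$\Psi(\varphi)=\mathcal R(\varphi)-3\mathcal R_0-\frac2n\sum_{t=1}^n\Gamma_\varphi(z_t).$$

Independence gives $\mathbb E\,e^{n\Psi(\varphi)/(32M)}\le1$. By Jensen's inequality, every fixed finite set $\mathcal G\subseteq\mathcal F$ satisfies

$$\mathbb E\max_{\mathcal G}\Psi\le\frac{32M\log|\mathcal G|}n.\tag{13}$$

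*Discretization.* Pad all hidden layers to width $W$. Suppose two networks of equal depth have parameters within $\vartheta$ of each other. Changing one layer at a time shows that their outputs differ in each coordinate by at most

$$\vartheta L\big(\kappa(W+1)\big)^L\big(1+|(x,y,k)|_\infty\big).$$

Choose $\vartheta$ so that $\vartheta L(\kappa(W+1))^L=n^{-2}$. Group the members of $\mathcal F$ by depth, by the positions of their nonzero parameters, and by the intervals of a $\vartheta$-grid that contain those parameters. Let $\mathcal G$ contain one member of each nonempty group. Then

$$\log|\mathcal G|\lesssim S\log(LW\kappa/\vartheta)\lesssim SL\log(\kappa Wn).$$

By (12), replacing $\varphi$ by its representative changes $\ell(z;\varphi)$ by at most a constant times

$$\sqrt{MK}\,(1+K+|z|)\,n^{-2}\lesssim(1+|z|)/n.$$

Since $\mathbb E|z|=O(1)$, it follows that $\mathbb E\,\Psi(\hat\varphi)\le\mathbb E\max_{\mathcal G}\Psi+O(1/n)$.

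Near-minimality of $\hat\varphi$ gives $\Psi(\hat\varphi)\ge\mathcal R(\hat\varphi)-3\mathcal R_0-2\varepsilon_n^2$. With (13),

$$\mathbb E\,\mathcal R(\hat\varphi)\le3\mathcal R_0+2\varepsilon_n^2+\frac{32M\log|\mathcal G|}n+O(1/n),$$

which proves the lemma. ∎

## References

[1] N. Li, H. Shan, W. Ni, W. Zhang, X. Li, and Y. Wang, "Learning causal states under partial observability and perturbation," arXiv:2512.00357, 2025.

[2] H. Fu, Z. Yang, M. Wang, and M. Chen, "Unveil conditional diffusion models with classifier-free guidance: A sharp statistical theory," arXiv:2403.11968, 2024.

[3] N. Ferns, P. Panangaden, and D. Precup, "Bisimulation metrics for continuous Markov decision processes," *SIAM J. Comput.*, vol. 40, 2011.

[4] P. S. Castro, "Scalable methods for computing state similarity in deterministic Markov decision processes," in *Proc. AAAI*, 2020.

[5] M. Kemertas and T. Aumentado-Armstrong, "Towards robust bisimulation metric learning," in *Proc. NeurIPS*, 2021.

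[6] J. N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Mach. Learn.*, vol. 22, 1996.

[7] D. Abel, D. E. Hershkowitz, and M. L. Littman, "Near optimal behavior via approximate state abstraction," in *Proc. ICML*, 2016.

[8] K. Oko, S. Akiyama, and T. Suzuki, "Diffusion models are minimax optimal distribution estimators," in *Proc. ICML*, 2023.

[9] Q. Zhu, "Finite-sample guarantees for fully discrete conditional diffusion models," arXiv:2610.13851, 2026.

[10] Y. Xu et al., "Classifier-free guidance by direct conditional denoising regression and its guidance scale," arXiv:2612.34374, 2026.

[11] A. Stéphanovitch, E. Aamari, and C. Levrard, "Generalization bounds for score-based generative models: a synthetic proof," arXiv:2507.04794, 2025.

[12] A. Holk, C. Strauch, and L. Trottner, "Statistical guarantees for denoising reflected diffusion models," arXiv:2411.01563, 2024.

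[13] Y. Gao and Y. Jiao, "Local analyticity and optimal statistical rates for diffusion models," arXiv:2612.10145, 2026.

[14] P. Vincent, "A connection between score matching and denoising autoencoders," *Neural Comput.*, vol. 23, 2011.

[15] A. R. Barron, "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*. Kluwer, 1991.

[16] K. Yakovlev and N. Puchkin, "Generalization error bound for denoising score matching under relaxed manifold assumption," arXiv:2502.13662, 2025.

[17] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang, "Sampling is as easy as learning the score," in *Proc. ICLR*, 2023.

[18] J. Schmidt-Hieber, "Nonparametric regression using deep neural networks with ReLU activation function," *Ann. Statist.*, vol. 48, pp. 1875–1897, 2020.

[19] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Netw.*, vol. 94, 2017.

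[20] U. G. Haussmann and E. Pardoux, "Time reversal of diffusions," *Ann. Probab.*, vol. 14, 1986.

[21] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[22] M. Kohler and A. Krzyżak, "On the rate of convergence of a deep recurrent neural network estimate in a regression problem with dependent data," *Bernoulli*, vol. 29, pp. 1663–1685, 2023.

[23] R. J. Carroll and P. Hall, "Optimal rates of convergence for deconvolving a density," *J. Amer. Statist. Assoc.*, vol. 83, 1988.
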